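\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\,\mathrm d}

\title{When does the regime shift occur?\\ Sharp log-concavity thresholds for probability flow ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein guarantees for probability flow ODEs under weak log-concavity rest on a regime shift: after a finite time, the noised data distribution is strongly log-concave. We determine which distributions undergo this shift, and we find its exact worst-case time for data composed of many independent features. A sum of $n$ independent random vectors, with arbitrary laws of diameter at most $R$ and in any dimension, is strongly log-concave once the noise variance reaches $(1+o(1))R^2\log n/(2\pi^2)$. The constant is optimal, so no such sum is asymptotically worse than the one-dimensional binomial distribution. Above the threshold we identify the Jacobian of the score at every point, up to an arbitrarily small relative error, and deduce sampling guarantees for Gaussian mixtures with exponentially many components. Below one third of the threshold, the flow can expand distances by $\exp(n^{c})$. For general data, the regime shift occurs if and only if all exponential tilts have uniformly bounded covariance, and this holds if and only if every positive amount of noise yields a weakly log-concave distribution.
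\end{abstract}

\section{Introduction}

A diffusion model adds Gaussian noise to the data and generates samples by undoing this process with a learned score function. Its deterministic version integrates the probability flow ODE \citep{song}. Whether errors grow or shrink along this ODE is governed by the Hessian of the noised log-density, so convergence guarantees in Wasserstein distance depend on how long that density fails to be log-concave.

\citet{kremling} prove such guarantees for weakly log-concave data. Their analysis is built on a \emph{regime shift}, an explicit time after which the noised distribution is strongly log-concave, and their constants grow exponentially with the non-concavity accumulated before that time. Two questions follow. How far beyond weak log-concavity does the regime shift extend? And when does it really happen? The second question matters most for data made of many small discrete features, as in sparse coding, additive quantization or factorial mixtures. For such data, weak log-concavity adds up the non-concavity of all the features. We show that the shift takes place at the scale of a \emph{single} feature, times a logarithmic factor that we determine exactly.

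\paragraph{Contributions}
\begin{enumerate}
\item For sums of $n$ independent vectors of diameter at most $R$, the worst-case noise variance at the regime shift is $(1+o(1))R^2\log n/(2\pi^2)$, uniformly over the dimension and the laws. Above this level, the Hessian of the log-density obeys a Gaussian formula at every point of $\R^d$ (Theorems~\ref{thm:ou} and~\ref{thm:main}).
\item We characterize the distributions that undergo a regime shift. Up to an arbitrarily small amount of noise, weak log-concavity is necessary as well as sufficient. The resulting bound on the shift has the optimal dependence on the dimension (Theorem~\ref{thm:char}).
\item We derive a 2-Wasserstein error bound with constants polynomial in $n$ for additive data above the threshold (Theorem~\ref{thm:w2}). Below one third of it, the flow can be exponentially unstable (Proposition~\ref{prop:lower}).
\end{enumerate}

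\subsection{Related work}

A measure supported in a ball of radius $r$ is log-concave after noise of variance $r^2$ \citep{lee,bardet}, and bounds of this form are sharp if only the diameter is known \citep{bozorgnia}. \citet{brigati} ask which measures become log-concave under the heat flow. They give a sufficient condition and show that no tail bound is sufficient. The propagation of weak log-concavity is due to \citet{conforti}; it was applied to stochastic samplers by \citet{gentiloni} and to the probability flow ODE by \citet{kremling}, who extend \citet{gao}. Further Wasserstein guarantees from one-sided Hessian or conditional covariance bounds are given by \citet{stephanovitch} and \citet{vardanyan}. Our sampling bound uses the same standard recursion as these works. Its new ingredient is the Hessian estimate.

In dimension one, the creation of log-concavity by repeated convolution is classical \citep{odlyzko,gotv}, as is the lattice obstruction to local limit theorems for smoothed Bernoulli sums \citep{bobkov}. Those arguments use Fourier inversion in a fixed dimension. Our constant $1/(2\pi^2)$ also appears in the bound of \citet{micciancio} on the smoothing parameter of a lattice. Here no lattice structure is assumed, the dimension is unrestricted, and the estimate must hold arbitrarily far in the tails.

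For two-valued features, the posterior distribution is an Ising model with a negative semidefinite interaction. When this interaction has rank one, \citet{mikulincer} prove a Gaussian approximation of the covariance matrix. \citet{guo} obtain sub-Gaussian vector balancing from an Ising model, together with a one-sided spectral criterion for rapid mixing. From this area we borrow spectral independence \citep{alo} and the trickle-down argument of \citet{oppenheim}, in its covariance form \citep{akv}. Trickle-down alone loses accuracy in proportion to the number of summands. Our main step shows that the heat flow restores this accuracy at the exact rate $2\pi^2$.

\paragraph{Paper outline}
Section~\ref{sec:prel} fixes the setting, and Section~\ref{sec:weak} characterizes the regime shift. Section~\ref{sec:main} states the main result and its consequences. Section~\ref{sec:proof} proves it from two propositions, and Section~\ref{sec:concl} concludes. All remaining proofs are in the Appendix.

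\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm and $A[u]=u^\top Au$. Scalars are identified with multiples of the identity matrix. The density of $\mathcal N(0,vI)$ is $\gamma_v$, and $G$ is a standard Gaussian vector independent of everything else. The letters $c,C$ and the symbol $O(\cdot)$ refer to absolute constants unless a subscript indicates otherwise.

\section{Preliminaries on score-based generative models}\label{sec:prel}

The forward process $\mathrm dX_t=-f(t)X_t\de t+g(t)\de B_t$ has marginals $p_t$ given by
\begin{equation}\label{eq:clock}
X_t\overset{d}{=}e^{-\int_0^tf}\big(X_0+\sqrt{v(t)}\,G\big),\qquad v(t)=\int_0^te^{2\int_0^sf}g^2(s)\de s .
\end{equation}
Thus $p_t$ is a dilation of $\rho_{v(t)}$, where $\rho_v=p_0*\gamma_v$, and every choice of $f$ and $g$ is covered by working with the variance $v$. In these coordinates the probability flow ODE is
\begin{equation}\label{eq:flow}
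\frac{\mathrm dx}{\mathrm dv}=-\frac12\nabla\log\rho_v(x),
\end{equation}
run with $v$ decreasing. It is non-expansive as long as $\rho_v$ is log-concave. Differentiating the convolution gives
\begin{equation}\label{eq:tweedie}
-\nabla^2\log\rho_v(x)=\frac1v-\frac1{v^2}\Cov\big(X_0\mid X_0+\sqrt v\,G=x\big).
\end{equation}
We use two classical facts \citep{bl}. Convolution preserves log-concavity, so $\rho_v$ stays log-concave once it has become so. Also, an $\alpha$-strongly log-concave law satisfies $\Var\Phi\le\alpha^{-1}\E|\nabla\Phi|^2$.

\section{Weak concavity and the regime shift}\label{sec:weak}

A density $e^{-W}$ is \emph{$(\alpha,M)$-weakly log-concave}, with $\alpha,M>0$, if
\[
\frac{\ip{\nabla W(x)-\nabla W(y)}{x-y}}{r^2}\ge\alpha-\frac{2\sqrt M}{r}\tanh\frac{\sqrt M\,r}{2}\qquad\text{whenever }|x-y|=r>0 .
\]
If $p_0$ has this property, then $\rho_v$ is strongly log-concave for all positive $v>(M-\alpha)/\alpha^2$ \citep[Propositions 3 and 4]{kremling}. The next result is a converse. Put
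\[
\Psi(\theta)=\log\E e^{\ip{\theta}{X_0}},\qquad \Lambda=\sup_\theta\|\nabla^2\Psi(\theta)\|_{\rm op},
\]
with $\Lambda=\infty$ if $\Psi$ is not finite everywhere. This is the largest variance of any exponential tilt of $p_0$, a quantity used on the discrete cube by \citet{eldan}.

\begin{theorem}[Characterization of the regime shift]\label{thm:char}
Let $p_0$ be a probability measure on $\R^d$ other than a point mass. The following are equivalent:
\begin{enumerate}[(i)]
\item $\rho_v$ is strongly log-concave for some $v>0$;
\item $\rho_v$ is weakly log-concave for every $v>0$;
\item $\Lambda<\infty$.
\end{enumerate}
In this case, $\rho_v$ is strongly log-concave for $v\ge3\sqrt d\,\Lambda$. For each $d\ge12$ there is a measure with $\Lambda\le2$ for which $\rho_v$ is not log-concave at $v=\sqrt{d/12}$.
\end{theorem}

The proof is in Appendix~\ref{app:char}. After any early stopping, then, weak log-concavity already covers every distribution with a regime shift. What remains is to locate the shift.

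\section{Main result}\label{sec:main}

\begin{assumption}[Additive structure]\label{ass}
The vector $S=\xi_1+\dots+\xi_n$ is a sum of independent random vectors in $\R^d$, and the support of each $\xi_i$ has diameter at most $R$.
\end{assumption}

The summands may be discrete, have different laws, and overlap in any way. No relation between $n$ and $d$ is required.

\subsection{Regime shift for the Ornstein--Uhlenbeck process}

\begin{theorem}[Regime shift for the OU process]\label{thm:ou}
Let $f\equiv1$, $g\equiv\sqrt2$, and fix $R>0$. Let $\tau_n$ be the infimum of the times $t$ such that $p_t$ is strongly log-concave for every $d$ and every $X_0=S$ satisfying Assumption~\ref{ass}. Then
\[
\tau_n=\frac12\log\log n+\log\frac{R}{\pi\sqrt2}+o(1)\qquad(n\to\infty).
\]
\end{theorem}

Since $v(t)=e^{2t}-1$ for this process, the theorem follows from the next two results.

\subsection{Regime shift for general \textit{f} and \textit{g}}

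\begin{theorem}[Sharp threshold and Hessian formula]\label{thm:main}
For every $\eta\in(0,1]$ there is a constant $C_\eta$ with the following property. Let $X_0=S$ satisfy Assumption~\ref{ass}, and let
\begin{equation}\label{eq:threshold}
v\ge R^2\Big(\frac{1+\eta}{2\pi^2}\log n+C_\eta\Big).
\end{equation}
Put $\Sigma(x)=\sum_{i=1}^n\Cov(\xi_i\mid S+\sqrt v\,G=x)$. Then, for all $x\in\R^d$,
\begin{equation}\label{eq:hessian}
\big(v+(1+\eta)\Sigma(x)\big)^{-1}\preceq-\nabla^2\log\rho_v(x)\preceq\Big(v+\frac{\Sigma(x)}{1+\eta}\Big)^{-1}.
\end{equation}
In particular, $\rho_v$ is $(v+nR^2)^{-1}$-strongly log-concave. For any $f$ and $g$, the regime shift has therefore occurred once $v(t)$ satisfies \eqref{eq:threshold}.
\end{theorem}

For Gaussian summands with total covariance $\Sigma$, the negative Hessian is $(v+\Sigma)^{-1}$. Formula \eqref{eq:hessian} is thus a local central limit theorem for the Jacobian of the score, uniform in the point and in the dimension. The threshold cannot be lowered.

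\begin{proposition}[Below the threshold]\label{prop:lower}
Fix $\eta\in(0,1)$ and let $n$ be large enough.
\begin{enumerate}[(i)]
\item There is a binomial $X_0=S$ on $\R$ satisfying Assumption~\ref{ass} for which $\rho_v$ is not unimodal at $v=(1-\eta)R^2\log n/(2\pi^2)$.
\item There is an $X_0=S$ satisfying Assumption~\ref{ass} for which, at $v=(1-\eta)R^2\log n/(6\pi^2)$, the flow map of \eqref{eq:flow} from $v+R^2$ to $v$ has Lipschitz constant at least $\exp(n^{\eta/2})$.
\end{enumerate}
\end{proposition}

\subsection{Comparison to the weakly log-concave case}

The diameter of $S$ guarantees log-concavity at variance $n^2R^2/4$. Smoothing each summand separately improves this to $nR^2/4$. Weak log-concavity does not remove the factor $n$. For example, the $n$-fold product of a fixed bimodal Gaussian mixture has two modes at a distance of order $\sqrt n$, which forces $M/\alpha^2$ to be at least of order $n$. Theorem~\ref{thm:main} replaces $n$ by $\log n$. In OU time, the shift moves from $\frac12\log n$ to $\frac12\log\log n$.

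\subsection{Error bound and choice of hyperparameters}

We now allow an additional coarse component, such as a class mean, which can make the data multimodal. Let
\[
X_0=\zeta+S+\sigma G,\qquad |\zeta|\le R_0,
\]
with independent terms and an arbitrary law of $\zeta$. Take $f\equiv0$ and $g(t)=\sigma e^{t/2}$. For a step size $h$ that divides $T$, put $v_k=\sigma^2e^{T-kh}$. The exponential integrator with score estimates $\hat s_k$ is
\[
\widehat Z_0\sim\mathcal N\big(0,(v_0-\sigma^2)I\big),\qquad \widehat Z_k=\widehat Z_{k-1}+\tfrac12(v_{k-1}-v_k)\,\hat s_{k-1}(\widehat Z_{k-1}).
\]
As in \citet{kremling}, the score error is measured along the sampler. We normalize it by the noise level.

\begin{theorem}[Error bound for the probability flow ODE]\label{thm:w2}
Let $S$ satisfy Assumption~\ref{ass}, let $v=\sigma^2$ satisfy \eqref{eq:threshold} for some $\eta\in(0,1]$, and let $h\le\min\{1,1/T\}$. Suppose that
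$\|\hat s_k(\widehat Z_k)-\nabla\log p_{T-kh}(\widehat Z_k)\|_{L_2}\le\mathcal E/\sqrt{v_k}$ for all $k$. With $B=1+R_0^2/\sigma^2$ and $\Gamma=e^{B/2}\sqrt{\sigma^2+nR^2}$,
\[
\mathcal W_2\big(\mathcal L(\widehat Z_{T/h}),p_0\big)\le\Gamma\Big(\underbrace{e^{-T/2}\|X_0\|_{L_2}/\sigma}_{\text{initialization}}+\underbrace{3BTh\sqrt d}_{\text{discretization}}+\underbrace{T\mathcal E}_{\text{score error}}\Big).
\]
\end{theorem}

An error of order $\delta$ is reached with $T=2\log(\Gamma\|X_0\|_{L_2}/(\sigma\delta))$, $h\asymp\delta/(\Gamma BT\sqrt d)$ and $\mathcal E\asymp\delta/(\Gamma T)$. Only the coarse component enters the exponential. No assumption on the time regularity of the score is needed.

\section{Proof of the main result}\label{sec:proof}

By scaling, we take $R=1$. We may assume that the summands have finite support. Indeed, each law is a weak limit of laws on finite subsets of its support, and all matrices in \eqref{eq:hessian} converge for fixed $x$. A \emph{system of size $n$} is such a family $\xi_1,\dots,\xi_n$, in any dimension. Constant summands are allowed, so systems of size $n$ include all smaller ones.

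Let $Z\sim\mathcal N(0,vI)$ be independent of the system. A subscript $x$ denotes conditioning on $S+Z=x$. Write $W=-\log\rho_v$ and $H=\nabla^2W$. We study the \emph{additive functionals}
\[
F=\sum_i\varphi_i(\xi_i)+\ip uZ,\qquad\text{with}\quad\ip{\varphi}{\varphi'}_x=\sum_i\Cov_x\big(\varphi_i(\xi_i),\varphi_i'(\xi_i)\big),\quad\|\varphi\|_x^2=\ip\varphi\varphi_x .
\]
Here $u\in\R^d$, and the $\varphi_i$ are arbitrary real functions, taken modulo constants. Consider the properties
\begin{align}
\Var_xF&\le K\|\varphi\|_x^2+v|u|^2&&\text{for all }x,\varphi,u,\tag{$\mathrm U_K$}\\
H(x)&\preceq\big(v+\Sigma(x)/K\big)^{-1}&&\text{for all }x.\tag{$\mathrm L_K$}
\end{align}
The first implies $H\succeq(v+K\Sigma)^{-1}$ (Lemma~\ref{lem:basic}). We call $(n,v_0)$ \emph{$K$-good} if every system of size $n$ has both properties at every $v\ge v_0$.

The proof alternates between two propositions, both proved in Appendix~\ref{app:proof}. The first says that the error $K-1$ grows at most linearly with the number of summands.

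\begin{proposition}[Adding summands]\label{prop:grow}
Let $0<\kappa\le1/8$ and $n_0,v_0\ge C/\kappa$. If $(n_0,v_0)$ is $(1+\kappa)$-good, then $(Nn_0,v_0)$ is $2$-good for $N=\lfloor1/(8\kappa)\rfloor$.
\end{proposition}

The second says that noise removes this error at the rate at which it damps a function of period one.

\begin{proposition}[Adding noise]\label{prop:smooth}
There are absolute constants $C_0,\Delta_0\ge1$ such that, for each $\Delta\ge\Delta_0$, there is a number $s_0(\Delta)$ with the following property. If $n\ge2$, $s\ge s_0(\Delta)$ and $(n,s)$ is $2$-good, then $(n,s+\Delta)$ is $(1+C_0e^{-2\pi^2\Delta})$-good.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\kappa=C_0e^{-2\pi^2\Delta}$ and $N=\lfloor1/(8\kappa)\rfloor$. Since $\Delta/\log N\to1/(2\pi^2)$ as $\Delta\to\infty$, we can fix $\Delta\ge\Delta_0$ with
\[
\kappa\le\eta,\qquad N\ge2,\qquad\frac{\Delta}{\log N}\le\frac{1+\eta}{2\pi^2}.
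\]
Fix an integer $n_0\ge C/\kappa$. We first show that $(n_0,v_0)$ is $(1+\kappa)$-good for large $v_0$.

Let $S^0$ be a point in the support of $S$. Under $\PP_x$, the law of $(\xi_i)$ is proportional to a product measure times $\exp(-|S-S^0|^2/(2v))$, and $|S-S^0|\le n_0$. Hence $\Var_x\sum_i\varphi_i(\xi_i)=(1+o(1))\|\varphi\|_x^2$ as $v\to\infty$, where $o(1)$ depends only on $n_0$. Together with $\Var_x\ip uZ\le n_0^2|u|^2$ and the Cauchy--Schwarz inequality, this gives
\[
\Var_xF\le\Big(\frac{1+o(1)}{1+\kappa}+\frac{n_0^2}{v}\Big)\big((1+\kappa)\|\varphi\|_x^2+v|u|^2\big),
\]
which is $(\mathrm U_{1+\kappa})$ for large $v$. Linear $\varphi_i$ give $\Cov_xS\succeq\Sigma/(1+\kappa)$ for large $v$. By \eqref{eq:tweedie} and the inequality $1/v-a/v^2\le1/(v+a)$ for $a\ge0$, this implies $(\mathrm L_{1+\kappa})$.

Increase $v_0$ so that both propositions apply. By induction, $(N^kn_0,v_0+k\Delta)$ is $(1+\kappa)$-good for every $k\ge0$. Taking $k=\lceil\log n/\log N\rceil$ proves \eqref{eq:hessian} with $C_\eta=v_0+\Delta$. The remaining claims follow from $\Sigma\preceq n/4$ and \eqref{eq:clock}.
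\end{proof}

\section{Conclusion}\label{sec:concl}

A regime shift occurs exactly when the exponential tilts of the data have bounded covariance. For sums of bounded independent features, its worst-case location is $R^2\log n/(2\pi^2)$ to first order, whatever the dimension. Our proof gives no explicit value for $C_\eta$. It also leaves open the Lipschitz constant of the flow between one third of the threshold and the threshold itself. A further question is which forms of dependence between the features preserve the logarithmic law.

\appendix
\section*{Appendix}
Appendices~\ref{app:char}, \ref{app:lower} and \ref{app:w2} prove Theorem~\ref{thm:char}, Proposition~\ref{prop:lower} and Theorem~\ref{thm:w2}. Appendix~\ref{app:proof}, which does not use them, proves Propositions~\ref{prop:grow} and~\ref{prop:smooth}.

\section{Characterization of the regime shift}\label{app:char}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
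The result quoted in Section~\ref{sec:weak} gives (ii)$\Rightarrow$(i). If $\rho_v$ is $\alpha$-strongly log-concave, then so are its exponential tilts. Their covariances $\nabla^2\Psi+v$ are then at most $1/\alpha$, so (i)$\Rightarrow$(iii).

Assume (iii) and fix $v>0$. For each $x$ there is a unique $\theta=\theta(x)$ with $\nabla\Psi(\theta)+v\theta=x$, and $\nabla\theta(x)\succeq\alpha:=1/(v+\Lambda)$. Let $\mu_\theta$ be the tilt of $p_0$ by $\theta$, with mean $a=\nabla\Psi(\theta)$. The law $\nu_x$ of $X_0$ given $X_0+\sqrt v\,G=x$ is proportional to $e^{-|z-a|^2/(2v)}\mu_\theta(\mathrm dz)$. Jensen's inequality for the normalizing constant gives $\mathrm d\nu_x/\mathrm d\mu_\theta\le e^{d\Lambda/(2v)}$.

Since $\nabla^2\Psi\preceq\Lambda$, the measure $\mu_\theta$ is sub-Gaussian with variance proxy $\Lambda$. Thus $\int e^{\ip e{z-a}^2/(4\Lambda)}\de\mu_\theta\le\sqrt2$ for unit vectors $e$. By Jensen's inequality again,
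\[
\int\ip e{z-a}^2\de\nu_x\le4\Lambda\log\big(\sqrt2\,e^{d\Lambda/(2v)}\big)\le b:=2\Lambda+\frac{2d\Lambda^2}{v}.
\]
For $W=-\log\rho_v$, this yields
\[
\nabla^2W\succeq\frac1v-\frac b{v^2},\qquad|\nabla W(x)-\theta(x)|=\frac1v\Big|\int(z-a)\de\nu_x\Big|\le\frac{\sqrt b}{v}.
\]
If $v\ge3\sqrt d\,\Lambda$, then $b<v$ and $\rho_v$ is strongly log-concave. For every $v$, the quotient in the definition of weak log-concavity is at least $\alpha-\min\{b/v^2,\,2\sqrt b/(vr)\}$. As $\tanh y\ge\frac12\min\{y,1\}$, property (ii) holds with $M=4b/v^2$.

For the last claim, let $v=\sqrt{d/12}\ge1$, choose $a\in\R^d$ with $|a|^2=3v$, and take
\[
p_0\propto\mathcal N(0,I)+\tfrac12e^{-|a|^2/2}(\delta_a+\delta_{-a}).
\]
Up to a constant, $\Psi(\theta)=|\theta|^2/2+\log\big(1+\frac12e^{-|\theta-a|^2/2}+\frac12e^{-|\theta+a|^2/2}\big)$. Since $\nabla^2e^{-|\theta|^2/2}\preceq1$, we have $\Lambda\le2$. In $\nu_0$, the Gaussian part has unnormalized weight $(1+1/v)^{-d/2}\le e^{-d/(4v)}=e^{-3v}$. The atoms have weight $e^{-3v/2-3/2}\ge e^{-3v}$. So the symmetric measure $\nu_0$ has variance at least $3v/2$ in the direction of $a$, and \eqref{eq:tweedie} shows that $\rho_v$ is not log-concave.
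\end{proof}

\section{Behavior below the threshold}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take $R=1$. Let $B_m$ be a sum of $m$ independent uniform variables on $\{\pm\frac12\}$. For odd $m$ and $v\ge1$, let $l$ be the log-density of $B_m+\sqrt v\,G$, and put $\eps=e^{-2\pi^2v}$. The product formula for ratios of binomial coefficients gives
\[
1-2k^2/m\le\PP(B_m=k)/\PP(B_m=\tfrac12)\le1\qquad(k\in\mathbb Z+\tfrac12).
\]
On $[-1,1]$, the function $e^l/\PP(B_m=\frac12)$ and its first two derivatives therefore differ by $O(v/m)$ from those of
\[
\sum_{k\in\mathbb Z+1/2}\gamma_v(y-k)=1+2\sum_{j\ge1}(-1)^j\eps^{j^2}\cos(2\pi jy).
\]
If $m\ge Cv/\eps$ and $v$ is large, it follows that
\begin{equation}\label{eq:ripple}
l''(y)=8\pi^2\eps\cos(2\pi y)+O(\eps^2+v/m)\ge\eps\qquad(|y|\le1/8).
\end{equation}
For (i), take the odd $m\in\{n-1,n\}$. Then \eqref{eq:ripple} applies, and the even function $l$ has a strict local minimum at $0$.

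For (ii), let $m$ be the largest odd integer with $m\le n^{1/3}$, and put $d=\lfloor n^{2/3}/2\rfloor$ and $m'=\lfloor\sqrt d/4\rfloor$. Let $S$ be a vector of $d$ independent copies of $B_m$, plus an independent term $U\mathbf 1$ with $U=B_{m'}/\sqrt d$. This uses $md+m'\le n$ summands of diameter one. Moreover, $|U|\le1/8$ and $\PP(U\ge1/10)\ge2^{-m'}$. Throughout the variance interval in (ii), $\eps\asymp n^{-(1-\eta)/3}$ and \eqref{eq:ripple} holds.

The noised density at $y\mathbf 1$ is $\E e^{d\,l(y-U)}$. Let $\E_0$ refer to the law of $U$ reweighted by $e^{d\,l(U)}$. For $e=\mathbf 1/\sqrt d$, symmetry and \eqref{eq:ripple} give
\begin{align*}
\nabla^2\log\rho_v(0)[e]&=\E_0l''(U)+d\,\E_0l'(U)^2\ge2\eps d\,\E_0[l(U)-l(0)]\\
&\ge2\eps\log\E e^{d(l(U)-l(0))}\ge2\eps\big(d\eps/200-\sqrt d\big)\ge c\,n^{2\eta/3}.
\end{align*}
The second inequality is the non-negativity of relative entropy. By symmetry, the flow fixes $0$, and $e$ is an eigenvector of the Hessian there. Over an interval of length one, the derivative of the flow in the direction $e$ is thus at least $\exp(cn^{2\eta/3}/2)$.
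\end{proof}

\section{Error bound for the probability flow ODE}\label{app:w2}

\begin{proof}[Proof of Theorem~\ref{thm:w2}]
For $v\ge\sigma^2$, let $Z\sim\mathcal N(0,vI)$, let $e^{-W}$ be the density of $S+Z$, and let $s_v$ be the score of $X=\zeta+S+Z$. Conditionally on $X=x$, we have $\nabla s_v(x)=-\E\nabla^2W(x-\zeta)+\Cov\nabla W(x-\zeta)$. By Theorem~\ref{thm:main}, $\nabla W$ is $1/v$-Lipschitz and
\begin{equation}\label{eq:onesided}
-\frac1v\preceq\nabla s_v\preceq\frac{R_0^2}{v^2}-\frac1{v+nR^2}.
\end{equation}
Put $\delta_k=v_{k-1}-v_k\le2hv_k$. The map $x\mapsto x+\frac12\delta_js_{v_{j-1}}(x)$ has a positive semidefinite Jacobian. Comparing sums with integrals, we find that the composition of these maps over $j>k$ has Lipschitz constant at most
\[
\exp\sum_{j>k}\frac{\delta_j}2\Big(\frac{R_0^2}{v_{j-1}^2}-\frac1{v_{j-1}+nR^2}\Big)\le e^{R_0^2/(2\sigma^2)}\Big(\frac{\sigma^2+nR^2}{v_k+nR^2}\Big)^{e^{-h}/2}\le\frac\Gamma{\sqrt{v_k}}.
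\]
In the last step, the ratio is at least $e^{-T}$ and $Th\le1$.

Next, $s_v=-\E[Z\mid X]/v$, and \eqref{eq:onesided} gives $\Cov(Z\mid X)\preceq Bv$. Differentiation yields
\[
\partial_vs_v=v^{-2}\E[Z\mid X]-\tfrac12v^{-3}\Cov(|Z|^2,Z\mid X).
\]
Since $\Var|Z|^2=2dv^2$, the derivative of the score along the exact flow satisfies
\[
\big\|\partial_vs_v-\tfrac12(\nabla s_v)s_v\big\|_{L_2}\le\big(1+\sqrt{B/2}+B/2\big)\sqrt d\,v^{-3/2}\le3B\sqrt d\,v^{-3/2}.
\]
The local discretization error in step $k$ is therefore at most $3Bh^2\sqrt{dv_k}$ in $L_2$. The score error in that step is at most $h\mathcal E\sqrt{v_k}$. The initial laws can be coupled at $L_2$-distance $\|X_0\|_{L_2}$. Multiplying each error by $\Gamma/\sqrt{v_k}$, with $k=0$ for the initial error, and summing proves the bound.
\end{proof}

\section{Proof of the main result}\label{app:proof}

We use the notation of Section~\ref{sec:proof}. Conditioning $\PP_x$ on $\xi_i=a$ gives the system without $\xi_i$ at the point $x-a$. We denote its potential by $W_i$ and its Hessian by $H_i$. For an additive functional $F$, put
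\[
m(x)=\E_xF,\qquad w=\nabla m(x),\qquad\psi_i(a)=\E_x[F\mid\xi_i=a]-m(x).
\]
We have $\E_x[F\mid\xi_i=a]=\varphi_i(a)+m_i(x-a)$, where $m_i$ is the function $m$ of the smaller system. Differentiating $m$ gives $\Cov_x(Z,F)=v(u-w)$. Hence, for another additive functional $F'$,
\begin{equation}\label{eq:cov}
\Cov_x(F',F)=\ip{\varphi'}{\psi}_x+v\ip{u'}{u-w}.
\end{equation}
Let $\ell_e$ be the family whose members all equal $\ip e\cdot$. The pair $(\ell_e,e)$ represents the constant $\ip ex$, so
\begin{equation}\label{eq:null}
\ip{\ell_e}{\psi}_x+v\ip e{u-w}=0\qquad(e\in\R^d).
\end{equation}
For $F=\ip uZ$, we have $m=v\ip u{\nabla W}$, $w=vHu$ and $\Var_xF=v|u|^2-v^2H[u]$.

\begin{lemma}\label{lem:basic}
Assume $(\mathrm U_K)$ with $K\le2$, and put $Q_x=3\|\varphi\|_x^2+v|u|^2-\Var_xF$. Then:
\begin{enumerate}[(i)]
\item $(v+K\Sigma)^{-1}\preceq H\preceq1/v$;
\item $\sum_i\Var_x\E_x[\Phi\mid\xi_i]\le2\Var_x\Phi$ for every function $\Phi$ of the summands;
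\item $\|\varphi\|_x^2+\|\psi\|_x^2+v|w|^2+v|\ip uw|\le CQ_x$, and $\Sigma[w]\le2Q_x$ if $(\mathrm L_2)$ also holds.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), apply $(\mathrm U_K)$ to $(-\ell_e,u-e)$, which represents $\ip uZ$ up to a constant, with $e=v(v+K\Sigma)^{-1}u$. The upper bound is \eqref{eq:tweedie}. For (ii), put $\Phi_i=\E_x[\Phi\mid\xi_i]$ and apply the Cauchy--Schwarz inequality and $(\mathrm U_2)$ to $\sum_i\Var_x\Phi_i=\Cov_x(\Phi,\sum_i\Phi_i)$.

For (iii), the quadratic form $Q_x-\|\varphi\|_x^2$ is non-negative. By \eqref{eq:cov}, its polar form is $\ip{\varphi'}{2\varphi-\psi}_x+v\ip{u'}w$. Cauchy--Schwarz against $(2\varphi-\psi,0)$ and against $(0,u')$ gives
\[
\|2\varphi-\psi\|_x^2\le2Q_x,\qquad\ip{u'}w^2\le H[u']\,Q_x .
\]
Take $u'=w$ and $u'=\Sigma w$. Finally, $v\ip uw=Q_x-3\|\varphi\|_x^2+\ip\varphi\psi_x$ by \eqref{eq:cov}.
\end{proof}

The next lemma says that each summand is almost independent of everything else.

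\begin{lemma}\label{lem:indep}
Suppose that the potentials of all proper subsystems are convex at variance $v$.
\begin{enumerate}[(i)]
\item For $i\ne j$, the density $\varrho_{ij}$ of $(\xi_i,\xi_j)$ under $\PP_x$ with respect to the product of its marginals lies in $[e^{-1/v},e^{1/v}]$.
\item Split $Z$ into independent Gaussian parts of variances $s$ and $v-s$, where $0<s<v$, and let $Y$ be $S$ plus the first part. Let $q$ be the law under $\PP_x$ of any subfamily of $((\xi_i)_{i\ne j},Y)$, and let $q_a$ be its law given $\xi_j=a$. Then $\int q^3/q_a^2\le e^{3/s}$ and $\int q_a^3/q^2\le e^{3/s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The law of $(\xi_i,\xi_j)$ is a product measure reweighted by $e^{-W_{ij}(x-a-b)}$, where $W_{ij}$ is the potential without both summands. Since $0\preceq\nabla^2W_{ij}\preceq1/v$, its probabilities satisfy $p(a,b)p(a',b')\le e^{1/v}p(a,b')p(a',b)$, and the same with the two products exchanged. Summing over $a',b'$ proves (i).

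For (ii), first take the whole family. Then
\[
q_a=\PP\big((\xi_i)_{i\ne j}\big)\,\gamma_s\Big(y-a-\sum_{i\ne j}\xi_i\Big)\,\gamma_{v-s}(x-y)\,e^{W_j(x-a)} .
\]
Completing the square and using the convexity of $W_j$, we get
\[
\int\frac{q_b^3}{q_a^2}=\exp\Big(\frac{3|a-b|^2}{s}+3W_j(x-b)-2W_j(x-a)-W_j(x-3b+2a)\Big)\le e^{3/s}.
\]
The function $(y,z)\mapsto y^3/z^2$ is jointly convex and homogeneous of degree one. So the bound persists when either law is replaced by the mixture $q$, and when we pass to marginals.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:grow}}

Fix $v\ge v_0$. We use induction on $n$ for $n_0<n\le Nn_0$, first for $(\mathrm U)$ and then for $(\mathrm L)$. We fix $x$ and omit it from the notation.

\paragraph{Step 1: property $(\mathrm U)$.}
Put $\delta=\kappa/(n_0-1)$ and $\kappa_n=\delta(n-1)/(1-2\delta n)$. Then $\delta n\le1/4$, $\kappa_{n_0}\ge\kappa$ and $\kappa_n\le1/2$. For $K=1+\kappa_{n-1}$ and $K'=1+\kappa_n$, we have
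\begin{equation}\label{eq:super}
K(1-1/n)\le K'-K'^2/n .
\end{equation}
Indeed, this is equivalent to $\frac{n-1}{n-2}\cdot\frac{1-2\delta(n-1)}{1-2\delta n}\le2$, which holds for $n\ge16$.

Assume $(\mathrm U_K)$ for size $n-1$. For a system of size $n$, let $\lambda$ be the maximum of $\Var F/(K'\|\varphi\|^2+v|u|^2)$ over non-zero pairs $(\varphi,u)$, and put $z=\lambda K'$. We first bound $z$ crudely. Lemma~\ref{lem:indep}(i) gives $\Var\sum_i\varphi_i(\xi_i)\le(1+2n/v)\|\varphi\|^2$. The conditional mean $\E[Z\mid\xi_1]=v\nabla W_1(x-\xi_1)$ ranges over a set of diameter at most one, so $\Var\ip uZ\le(v+1)|u|^2$. Hence $z\le\max\{2+4n/v,\,6\}\le n/2$.

Suppose that $\lambda>1$. At a maximizer, \eqref{eq:cov} gives $\psi=z\varphi$ modulo constants. Conditioning on a uniformly chosen summand yields
\[
z\|\varphi\|^2+\lambda v|u|^2=\Var F\le K(1-1/n)\|\varphi\|^2+v|u|^2+\frac{z^2}{n}\|\varphi\|^2 .
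\]
This forces $\varphi\ne0$ and $z-z^2/n\le K(1-1/n)$. But $K'<z\le n/2$, and $z-z^2/n$ is strictly increasing on $[0,n/2]$, which contradicts \eqref{eq:super}. Thus $(\mathrm U_{K'})$ holds for size $n$. In particular, $(\mathrm U_2)$ holds up to size $Nn_0$.

\paragraph{Step 2: property $(\mathrm L)$.}
Let $\pi_j$ be the conditional law of $\xi_j$. By Cauchy--Schwarz, $(\mathrm L_K)$ implies
\begin{equation}\label{eq:dual}
H\Big[vz+\sum_{j,b}\beta_j(b)\,b\Big]\le v|z|^2+K\sum_{j,b}\frac{\beta_j(b)^2}{\pi_j(b)}
\end{equation}
for every $z\in\R^d$ and all real weights with $\sum_b\beta_j(b)=0$ for each $j$.

Assume $(\mathrm L_K)$ for size $n-1$, with $1\le K\le2$, and consider a system of size $n$. We may assume $\Sigma\ne0$. By Step 1 and \eqref{eq:tweedie}, $H^{-1}-v$ is positive semidefinite with the same kernel as $\Cov S$. This kernel equals that of $\Sigma$, because $\PP_x$ has full product support. So there is a largest $k>0$ with $H^{-1}-v\succeq k\Sigma$, and there is a vector $z$ with
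\[
u:=H^{-1}z=vz+k\Sigma z,\qquad A:=k^2\Sigma[z]>0 .
\]
We have $H[u]=v|z|^2+A/k$. For $F=\ip uZ$, identity \eqref{eq:null} with $e=z$ gives $\ip{\ell_z}\psi=-vk\Sigma[z]$, so $\|\psi\|^2\ge v^2A$. The law of total variance now gives
\begin{equation}\label{eq:Lstep}
v|z|^2+\frac Ak\le\frac1n\sum_i\E H_i(x-\xi_i)[u]-\frac An .
\end{equation}

Put $\beta_j(b)=k\pi_j(b)\ip z{b-\E\xi_j}$ and $e_j=\sum_b\beta_j(b)b$. Then $u=vz+\sum_je_j$, $\sum_{j,b}\beta_j(b)^2/\pi_j(b)=A$ and $\sum_j|e_j|^2\le A$. In the system without $\xi_i$, we represent $u$ using the weights $\frac n{n-1}\beta_j$ for $j\ne i$ and the vector
\[
z_i=z+\frac{n}{v(n-1)}\Big(e_i-\frac1n\sum_je_j\Big).
\]
These vectors average to $z$, so $\frac1n\sum_iv|z_i|^2\le v|z|^2+4A/(vn)$.

Given $\xi_i$, the law of $\xi_j$ is $\pi_j(b)\varrho_{ij}(\xi_i,b)$. Here $\varrho_{ij}(\xi_i,b)=\E[q_b/q\mid\xi_i]$, where $q$ is the law of all summands except $\xi_j$. Lemma~\ref{lem:indep}(ii) with $s=v/2$ gives $\Var(q_b/q)\le C/v$. Since $\varrho_{ij}(\xi_i,b)$ has mean one and is at least $1/2$, Lemma~\ref{lem:basic}(ii) yields
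\[
\sum_{i\ne j}\E\frac1{\varrho_{ij}(\xi_i,b)}\le n-1+2\sum_{i\ne j}\Var\varrho_{ij}(\xi_i,b)\le n-1+\frac Cv .
\]
Apply \eqref{eq:dual} to each term of \eqref{eq:Lstep}, cancel $v|z|^2$ and divide by $A$. We obtain
\[
\frac1k\le\frac{n}{n-1}K-\frac1n+\frac C{vn}\le1+\frac n{n-1}(K-1)+\frac\kappa{n-1},
\]
where we used $n_0,v_0\ge C/\kappa$. By induction, size $n$ satisfies $(\mathrm L_K)$ with $K=1+2\kappa n/n_0-\kappa\le2$. This proves the proposition. \qed

\subsection{Proof of Proposition~\ref{prop:smooth}}

Put $\eps=e^{-2\pi^2\Delta}$. The quantities $\psi_j$ involve finite differences of $m_j$, whereas $w$ is a derivative. We will show that $\nabla m_j$ is almost periodic under the differences of values of $\xi_j$. Gaussian averaging then identifies derivatives with finite differences up to an error of order $\eps$. The constant $2\pi^2$ enters only through the following lemma.

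\begin{lemma}\label{lem:period}
For each $\Delta\ge1$ there is a finitely supported signed measure $\chi$ on $\R$ such that $\nu=\delta_0-\mathrm{Unif}[0,1]-\chi*(\delta_0-\delta_1)$ satisfies
\[
\iint e^{r\theta\theta'/\Delta}\,\nu(\mathrm d\theta)\,\nu(\mathrm d\theta')\le16\eps^2\qquad\text{for all }r\in[0,1].
\]
\end{lemma}

\begin{proof}
Expanding the exponential shows that the left side is non-decreasing in $r$, so take $r=1$. In $L^2(\gamma_\Delta)$, the functions $E_\theta=\gamma_\Delta(\cdot+\theta)/\gamma_\Delta$ satisfy $\ip{E_\theta}{E_{\theta'}}=e^{\theta\theta'/\Delta}$. It is therefore enough to show that $E_0-\int_0^1E_\theta\de\theta$ lies within distance $3\eps$ of the closed span of the differences $E_\theta-E_{\theta+1}$.

If $\Phi$ is orthogonal to this span, then $(\Phi-\Phi(\cdot-1))*\gamma_\Delta=0$. By uniqueness of the Laplace transform, $\Phi$ has period one. Poisson summation shows that $\vartheta=\sum_{k\in\mathbb Z}\gamma_\Delta(\cdot+k)$ satisfies $|\vartheta-1|\le2\sum_{j\ge1}\eps^{j^2}\le\frac52\eps$. Hence
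\[
\Big|\Big\langle\Phi,\,E_0-\int_0^1E_\theta\de\theta\Big\rangle\Big|=\Big|\int_0^1\Phi\,(\vartheta-1)\Big|\le3\eps\Big(\int_0^1\Phi^2\vartheta\Big)^{1/2}=3\eps\|\Phi\|_{L^2(\gamma_\Delta)} .\qedhere
\]
\end{proof}

Since goodness persists when $s$ increases, it suffices to check both properties at $v=s+\Delta$. Fix a system of size $n$ and a point $x$. Let $Z\sim\mathcal N(0,sI)$ and $Z'\sim\mathcal N(0,\Delta I)$ be independent, and put $Y=S+Z$. From now on, quantities without a subscript are conditioned on $Y+Z'=x$. A subscript $Y$ refers to the system at variance $s$ and point $Y$, which is the conditional law given $Y$. Functionals $F$ use the noise $Z$ of variance $s$.

\paragraph{Step 1: reduction.}
Put $c_j=\Cov(\xi_j,\varphi_j(\xi_j))$. We will prove that
\begin{equation}\label{eq:claim}
\sum_jc_j+su=0\quad\Longrightarrow\quad\big|\Var F-\|\varphi\|^2-s|u|^2\big|\le\kappa\|\varphi\|^2,\qquad\kappa=C\eps .
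\end{equation}
We take $\Delta_0$ so large that $\kappa\le1/2$, and first check that \eqref{eq:claim} suffices.

Put $\tilde u=su/v$ and $\tilde F=\sum_j\varphi_j(\xi_j)+\ip{\tilde u}{Z+Z'}$. The difference $F-\tilde F$ is independent of the summands and of $Z+Z'$, and has variance $s\Delta|u|^2/v$. Hence $\Var\tilde F-v|\tilde u|^2=\Var F-s|u|^2$. The hypothesis in \eqref{eq:claim} says that $(\varphi,\tilde u)$ is orthogonal to all pairs $(\ell_e,e)$ for the squared norm $\|\varphi\|^2+v|\tilde u|^2$.

Any pair can be written as $(\varphi+\ell_e,\tilde u+e)$ with $(\varphi,\tilde u)$ of this kind, and adding $(\ell_e,e)$ does not change the variance. By Pythagoras' theorem and $\|\varphi\|^2\le2\|\varphi+\ell_e\|^2+2\|\ell_e\|^2$, the upper bound in \eqref{eq:claim} gives $(\mathrm U_{1+2\kappa})$ at variance $v$. For the pair $(0,u')$ we have $e=v(v+\Sigma)^{-1}u'$ and $\varphi=-\ell_e$. The lower bound in \eqref{eq:claim} then gives
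\[
H\preceq(v+\Sigma)^{-1}+\kappa\Sigma(v+\Sigma)^{-2}\preceq\big(v+(1-\kappa)\Sigma\big)^{-1},
\]
which implies $(\mathrm L_{1+2\kappa})$.

Now fix $F$ as in \eqref{eq:claim}, and put
\[
\bar Q=3\|\varphi\|^2+s|u|^2-\E\Var_YF .
\]
Since $\E\|\varphi\|_Y^2\le\|\varphi\|^2$, we have $\bar Q\ge\E Q_Y$, and $\bar Q\ge\|\varphi\|^2$ by $(\mathrm U_2)$.

\paragraph{Step 2: approximate periodicity.}
For a system at variance $s$ and point $y$, define
\[
D=\sum_j\E_y\big|\nabla m_j(y-\xi_j)-w\big|^2 .
\]
We show that $D$ is small after conditioning on a few summands. A superscript $I$ marks quantities computed given $Y$ and $\xi_I=(\xi_i)_{i\in I}$. They belong to a smaller system, so Lemma~\ref{lem:basic} applies to them.

Reveal the summands in a uniformly random order. Consider one step, with $p\ge n/2$ summands still free, and mark the new values by $+$. On average, the conditional variance of $F$ drops by $\|\psi\|^2/p\le CQ/n$, and so $\E Q^+\le(1+C/n)Q$. If $\xi_j$ is revealed, then $w^+=\nabla m_j(y-\xi_j)$. Thus $\E|w^+-w|^2=D/p$. The law of total covariance for $\Cov(Z,F)=s(u-w)$ gives, in the current system,
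\[
|\E w^+-w|=\frac1{sp}\Big|\Cov\Big(Z,\sum_j\psi_j(\xi_j)\Big)\Big|\le\frac{\sqrt{2s}\,\|\psi\|}{sp}.
\]
By Lemma~\ref{lem:basic}(iii), it follows that
\[
\E|w^+|^2\ge|w|^2+\frac Dn-\frac{CQ}{sn}.
\]
Over the first $k_0=\lceil\eps^2n\rceil$ steps, the expectation of $Q$ stays below $C\bar Q$, and that of $|w|^2$ stays below $C\bar Q/s$. Summing the last inequality shows that the expectations of $D$ over these steps add up to at most $Cn\bar Q/s$.

Let $I$ be the set revealed after $k$ steps, with $k$ uniform on $\{0,\dots,k_0-1\}$. Then $|I|\le\eps^2n$, and on average over $I$,
\begin{gather}
\E Q^I\le C\bar Q,\qquad\E D^I\le\frac{C\bar Q}{\eps^2s},\qquad\E\Var_YF-\E\Var^IF\le C\eps^2\bar Q,\label{eq:I1}\\
\sum_{j\in I}\Var\varphi_j(\xi_j)\le C\eps^2\bar Q,\qquad\Big|\sum_{j\in I}c_j-\frac{|I|}n\sum_jc_j\Big|^2\le C\bar Q .\label{eq:I2}
\end{gather}
The last bound is the variance estimate for sampling without replacement, together with $\sum_j|c_j|^2\le\|\varphi\|^2$. All five left sides are non-negative. By Markov's inequality, we can fix one deterministic set $I$ for which all five bounds hold, with a larger $C$.

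\paragraph{Step 3: finite differences and derivatives.}
For $j\notin I$, put
\[
\bar\psi_j(a)=\E[\psi_j^I(a)\mid\xi_j=a],\qquad\bar w=\E w^I,\qquad\ell=\ell_{\bar w},\qquad r=\bar\psi-\varphi+\ell .
\]
A subscript $*$ restricts a norm or inner product to the indices $j\notin I$. We claim that
\begin{equation}\label{eq:r}
\|r\|_*^2\le C\eps^2\bar Q\qquad\text{for }s\ge s_0(\Delta).
\end{equation}

Fix $j\notin I$ and two values $a,b$ of $\xi_j$, and put $e=b-a$. Let $q$ be the density of $(\xi_I,Y)$, let $q_a$ be its density given $\xi_j=a$, and put $\omega=q_aq_b/q$. Integrals below include the sum over $\xi_I$, and translations act on the variable $y$. By Lemma~\ref{lem:indep}(ii) and Cauchy--Schwarz,
\begin{equation}\label{eq:chi}
J:=\int\frac{q^2}\omega\le e^{3/s},\qquad\int\frac{(q-q_a)^2}{q_a}\le\frac Cs .
\end{equation}

The Hessian of $-\log q$ in $y$ lies between $1/\Delta$ and $1/\Delta+1/s$. Hence
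\[
q(y+z)\,q(y+z')=q(y)\,q(y+z+z')\exp\big(\ip z{z'}/\Delta+O(|z||z'|/s)\big).
\]
Also, $\log(q_a/q)$ is $1/s$-Lipschitz in $y$. Indeed, in the system without $\xi_I$, its gradient has the form $\nabla W(\cdot)-\nabla W_j(\cdot-a)$, and $\nabla W$ is an average of the vectors $\nabla W_j(\cdot-a')$. So $\log(q/\omega)$ is $2/s$-Lipschitz. For $\theta,\theta'$ in the supports of $\nu$ and $\chi$ from Lemma~\ref{lem:period}, we conclude that
\begin{equation}\label{eq:kernel}
\int\frac{q(\cdot+\theta e)\,q(\cdot+\theta'e)}{\omega}=J\exp\Big(\frac{|e|^2\theta\theta'}\Delta+O_\Delta(1/s)\Big).
\end{equation}

Let $w_a$ be the vector $w$ computed given $Y$, $\xi_I$ and $\xi_j=a$, as a function of $(\xi_I,y)$. It is bounded, since the supports are finite. Put $\Phi=\ip{w_a}e$. Then $\Phi(\cdot-e)=\ip{w_b}e$, and the fundamental theorem of calculus gives
\[
\psi_j^I(a)-\psi_j^I(b)=\varphi_j(a)-\varphi_j(b)+\int_0^1\Phi(\cdot-\theta e)\de\theta .
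\]
With $T_\theta=\int\Phi\,q(\cdot+\theta e)$, integration against $q$ yields
\begin{equation}\label{eq:rdiff}
r_j(a)-r_j(b)=\int\psi_j^I(a)(q_a-q)-\int\psi_j^I(b)(q_b-q)+\int\ip{w_a-w^I}e\,q+\Big(\int_0^1T_\theta\de\theta-T_0\Big).
\end{equation}
By the definition of $\nu$,
\[
T_0-\int_0^1T_\theta\de\theta=\int T_\theta\,\nu(\mathrm d\theta)+\int(T_\theta-T_{\theta+1})\,\chi(\mathrm d\theta),
\]
and $T_\theta-T_{\theta+1}=\int\ip{w_a-w_b}e\,q(\cdot+\theta e)$. We apply Cauchy--Schwarz with weight $\omega$, followed by \eqref{eq:kernel} and Lemma~\ref{lem:period}. For $s\ge s_0(\Delta)$, this gives
\begin{equation}\label{eq:key}
\Big|T_0-\int_0^1T_\theta\de\theta\Big|\le5\eps\,\|\ip{w_a}e\|_{L^2(\omega)}+C_\Delta\|w_a-w_b\|_{L^2(\omega)} .
\end{equation}

Bound the first three terms of \eqref{eq:rdiff} by Cauchy--Schwarz and \eqref{eq:chi}, with weights $q_a$, $q_b$ and $\omega$, and the last by \eqref{eq:key}. Then square, multiply by $\PP(\xi_j=a)\PP(\xi_j=b)$, and sum over $a$, $b$ and $j\notin I$. Since
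\[
\PP(\xi_j=a)\,\PP(\xi_j=b)\,\omega=q\;\PP(\xi_j=a\mid\xi_I,Y)\,\PP(\xi_j=b\mid\xi_I,Y),
\]
the result is
\[
\|r\|_*^2\le\frac Cs\sum_{j\notin I}\E\,\psi_j^I(\xi_j)^2+C\eps^2\,\E\,\Sigma^I[w^I]+C_\Delta\E D^I .
\]
Lemma~\ref{lem:basic}(iii) and \eqref{eq:I1} now give \eqref{eq:r}. The constants that depend on $\Delta$ are absorbed by the choice of $s_0(\Delta)$, so the constant in \eqref{eq:r} is absolute.

\paragraph{Step 4: the variance.}
Average \eqref{eq:cov} with $F'=F$, and \eqref{eq:null} with $e=\bar w$, over $(\xi_I,Y)$. Each $\bar\psi_j(\xi_j)$ has mean zero, so
\begin{align}
\E\Var^IF&=\ip\varphi{\bar\psi}_*+s|u|^2-s\ip u{\bar w},\label{eq:V}\\
0&=\ip\ell{\bar\psi}_*+s\ip u{\bar w}-s|\bar w|^2.\label{eq:N}
\end{align}
Lemma~\ref{lem:basic}(iii) and \eqref{eq:I1} give $s|\bar w|^2+s|\ip u{\bar w}|\le C\bar Q$. Using $\sum_jc_j=-su$ and \eqref{eq:I2}, we find, for $s\ge\eps^{-4}$,
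\[
\ip\ell\varphi_*+s\ip u{\bar w}=-\Big\langle\bar w,\sum_{j\in I}c_j\Big\rangle=\frac{|I|}n\,s\ip u{\bar w}+O\big(\bar Q/\sqrt s\big)=O(\eps^2\bar Q).
\]
Substituting $\bar\psi=\varphi-\ell+r$ in \eqref{eq:N} gives
\[
\|\ell\|_*^2+s|\bar w|^2=\ip\ell r_*+O(\eps^2\bar Q).
\]
By \eqref{eq:r}, the left side is $O(\eps^2\bar Q)$. Hence $\|\bar\psi-\varphi\|_*^2=O(\eps^2\bar Q)$, and \eqref{eq:N} gives $s\ip u{\bar w}=O(\eps\bar Q)$. We insert these estimates in \eqref{eq:V} and use \eqref{eq:I1} and \eqref{eq:I2} to obtain
\[
\E\Var_YF=\|\varphi\|^2+s|u|^2+O(\eps\bar Q).
\]
In particular, $\bar Q=2\|\varphi\|^2+O(\eps\bar Q)$, so $\bar Q\le4\|\varphi\|^2$ if $\Delta_0$ is large enough.

Finally, the law of $Y$ is $1/\Delta$-strongly log-concave. Therefore
\[
0\le\Var F-\E\Var_YF=\Var m(Y)\le\Delta\,\E|\nabla m(Y)|^2\le C\Delta\bar Q/s\le\eps\bar Q
\]
for $s\ge s_0(\Delta)$. This proves \eqref{eq:claim}, and with it the proposition. \qed

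\end{document}
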